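# When is a linked formulation of integer equations exact for all data?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Level-indexed formulations of a system $Ax=b$, $x\in\{0,\dots,L\}^n$, are often strengthened by blocks, such as count chains, that record the joint distribution of a few linear forms in $x$ and are linked through shared forms. We fix $A$ and any finite scheme of such blocks and links, and determine when it describes the convex hull of the level indicators for every $b$ and $L$. It does so if and only if it contains a dynamic program: a tree, with the variables as leaves, whose partial sums are carried by the blocks and links. Sufficiency is classical. For necessity we construct 0/1 level costs with relaxation value zero and positive integer optimum, and the gap persists when the links also match conditional moments of any fixed degree. For one count chain per row, provided that the equations make no variable constant or an affine function of another, the criterion becomes a polynomial-time test: some rows that span the row space must form a forest. Hence the flow conservation chains of a 3-edge-connected network are exact for all data precisely when deleting one node leaves a forest, and on a 3-connected network no finite family of chains is. Fixed charges with convex costs need no tree: for fixed $A$, a coupling of size $O(L)$ is exact for them.

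*Keywords:* Extended formulation, Ideal and sharp formulations, Dynamic programming, Arc-flow network, Local consistency, Cardinality-indexed formulation

## 1. Introduction

A cardinality-indexed formulation has a binary variable for each level of each resource, and the rest of the model implies linear equations between the levels. Anjum [1] showed that such a formulation is ideal exactly when the coupling of the levels is integral and the resources are exact at the levels that occur. For one equation, an arc-flow network called a count chain gives an integral coupling. For several equations, such as flow conservation in the arborescence formulation of [2], the question was left open. A modeller has many options at that point: a chain per row, chains for cuts or aggregated rows, links between the states of different chains, or variables for the joint values of several linear forms [3, 4, 5]. We ask: *which of these constructions give the integer hull of the level variables for every right-hand side and every number of levels?*

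The quantifiers follow Hoffman and Kruskal [6]: the matrix and the construction are fixed, and the data vary. The constraints are equations, and each level may have its own cost.

**Main result: exactness forces a dynamic program.** A *linking scheme* consists of blocks, each a disjunction over the values of finitely many integer linear forms, and of links, each requiring two blocks to agree on the distribution of some forms. The forms may be reduced modulo integers, and the graph of links may have cycles. One way to be exact is well known. Arrange the variables as the leaves of a tree and pass the partial sums $\sum_{j\in S}A_jx_j$ along its edges. Theorem 1 shows that there is no other way. A scheme that contains no such tree has relaxation value zero and positive integer optimum for some 0/1 level costs, whenever the system has a solution far enough from the bounds.

The failure is not repaired by the usual strengthenings. It remains if every state of every block carries its own copy of the integer hull in $x$, and if the links match all conditional moments of $x$ up to a fixed degree. So for a fixed scheme and nonnegative level costs, the worst integrality ratio is either one or infinite.

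**Checkable conditions and an application.** Suppose that the equations make no variable constant or an affine function of another. Then the chains of the rows are exact for all data if and only if some rows that span the row space form a forest, and rank computations decide this (Theorem 2). This settles the all-data form of the question in [1] for such systems, and in particular for flow conservation on 3-edge-connected networks (Corollary 2). Section 4 shows that the requirement of a tree disappears for fixed charges with convex costs.

**Relation to earlier work.** *Trees suffice.* Gluing distributions along a tree is the junction-tree argument [7], and dynamic programs give extended formulations [8]. Recursions over partial sums appear in integer programming [9] and as tree realizations of linear codes [10]. Lagrangian decomposition on a tree has no gap once the shared variables agree in distribution [11, 12]. Theorem 1(a) is of this kind and is not new.

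*Trees are necessary for coordinate marginals.* The closest results are Vorob'ev's theorem [13] and its database forms [14, 15], the tree projection theorem [16, 17], and the tree-width criteria for local consistency and Sherali–Adams relaxations [18, 19]. There, blocks are sets of variables, and a counterexample may choose the relations or costs on whole scopes. Here the relations are prescribed equations, a counterexample may choose only the bounds, the right-hand side and costs on single variables, and the blocks are arbitrary subspaces of linear forms. To our knowledge no criterion was known in this setting.

*Ingredients of the proof.* We adapt ear removal [14] to subspaces. The obstruction in Lemma 2 is a linear analogue of the Tseitin-type parity constraints used in [15, 18], and its trace pairing is borrowed from the theory of almost split sequences [20]. Giving each unwanted configuration its own coordinate follows Hodkinson and Otto [21]. The matching of moments goes back to Prouhet [22].

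## 2. Setting

Fix $A\in\mathbb Z^{m\times n}$ with $n\ge2$ and columns $A_1,\dots,A_n$. *Data* are a vector $b\in\mathbb Z^m$ and an integer $L\ge1$ for which
$$\mathcal J=\{x\in\{0,\dots,L\}^n: Ax=b\}$$
is nonempty. A *level vector* $y$ consists of a probability distribution $y_j$ on $\{0,\dots,L\}$ for each $j$. Let $Y$ be the set of level vectors that are the marginals of a distribution on $\mathcal J$. It is the convex hull of the level indicators of the points of $\mathcal J$. For *level costs* $f_j(\ell)$, minimizing $\sum_{j,\ell} f_j(\ell)y_{j,\ell}$ over $Y$ is the integer program $\min_{x\in\mathcal J}\sum_jf_j(x_j)$.

Let $\Lambda=\{g\in\mathbb Z^n:Ag=0\}$. A *state map* $B$ is a finite list of integer linear forms on $\mathbb Z^n$, some of which may be reduced modulo integers. It *determines* a state map $B'$ if $g\in\Lambda$ and $Bg=0$ imply $B'g=0$. In that case $B'x$ is a function of $Bx$ on the integer solutions of $Ax=b$.

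A *linking scheme* is a finite multigraph, independent of the data, whose nodes are called *blocks* and whose edges are called *links*. Each block $t$ has a state map $B_t$. Each link $e$ has a state map $B_e$ that is determined by the state maps at both of its ends. There are $n$ *level blocks* $j=1,\dots,n$ with $B_jx=x_j$. By convention, any two blocks are also joined by an *empty link*, whose state map is zero.

For given data, choose finite state sets with
$$B_t(\mathcal J)\subseteq\Omega_t\subseteq\{B_tx:x\in\mathbb Z^n,\ Ax=b\},$$
and with $\Omega_j\subseteq\{0,\dots,L\}$ for the level blocks. The *linked formulation* has a probability distribution $\mu_t$ on $\Omega_t$ for each block. It requires the two ends of each link $e$ to induce the same distribution of $B_e$. Let $\mathcal P$ be its projection onto $y=(\mu_1,\dots,\mu_n)$. The formulation is *exact* if $\mathcal P=Y$.

We also use a much stronger relaxation as a benchmark. In the *strengthening of order* $r\ge0$, each block carries a distribution $\gamma_t$ on $\mathcal J$ itself. For each link $e=st$, each value $\beta$ of $B_e$ and each polynomial $q$ of degree at most $r$, we require
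$$\sum_{x:\,B_ex=\beta}q(x)\gamma_s(x)=\sum_{x:\,B_ex=\beta}q(x)\gamma_t(x).\tag{1}$$
Let $\mathcal P^r$ be the set of resulting level vectors, where $y_j$ is the distribution of $x_j$ under $\gamma_j$. Then $Y\subseteq\mathcal P^r\subseteq\mathcal P$. Order one already includes every cutting plane in $x$, applied to a separate copy of $x$ for each state.

For $S\subseteq\{1,\dots,n\}$, the *partial sum* of $S$ is the state map $\sigma_S(x)=\sum_{j\in S}A_jx_j$. On $\Lambda$, complementary sets have opposite partial sums.

A *summation tree* of a scheme is a tree $T$ whose leaves are $1,\dots,n$, with a map $\phi$ from its nodes to blocks, such that:

- $\phi(j)$ is the level block $j$ for every leaf $j$;
- if an edge $aa'$ separates the leaves in $S$ from the others, then the scheme has a walk from $\phi(a)$ to $\phi(a')$, possibly of length zero, all of whose blocks and links determine $\sigma_S$.

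Such a tree is the plan of a dynamic program, which computes at each edge the least cost of the variables in $S$ for each value of $\sigma_S$. Nodes of degree two can be suppressed, so the existence of a summation tree is a finite question that does not involve the data.

## 3. Ideal formulations: exactness forces a summation tree

Theorem 1 shows that a scheme is exact for all data exactly when it has a summation tree. We first construct a counterexample over a finite field (Lemmas 1–3) and then carry it to the integers.

For a block or link $\alpha$, let $K_\alpha=\{g\in\Lambda:B_\alpha g=0\}$. Whenever $\alpha$ does not determine $\sigma_S$, choose $g\in K_\alpha$ and a nonzero entry of $\sigma_S(g)$. Fix a prime $p$ dividing none of these finitely many integers, and let $\mathbb F=\mathbb Z/p\mathbb Z$. Put
$$U=\operatorname{Hom}(\Lambda,\mathbb F),\qquad W_\alpha=\{u\in U:u(K_\alpha)=0\},\qquad \lambda_j(g)=g_j\bmod p .$$
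Then $\lambda_j\in W_j$, and $W_e\subseteq W_t$ when $t$ is an end of $e$. Let $G_S\subseteq U$ be the span of the $m$ entries of $\sigma_S$ modulo $p$. It lies in the span of $\{\lambda_j:j\in S\}$ and in the span of $\{\lambda_j:j\notin S\}$. By the choice of $p$,
$$G_S\subseteq W_\alpha\ \Longrightarrow\ \alpha\text{ determines }\sigma_S.\tag{2}$$

All vector spaces in this section are finite-dimensional over $\mathbb F$. We repeatedly use that a surjective affine map between finite affine spaces preserves the uniform distribution.

Let $\pi:X\to U$ be a nonzero linear map with image $I$, and let $c\in\mathbb F$. For a subspace $Z\subseteq U$, define $\eta_Z[\pi,c]$ to be the uniform distribution on
$$\{w\in\operatorname{Hom}(Z,X):\operatorname{tr}(w\pi)=c\}$$
if $I\subseteq Z$, and on all of $\operatorname{Hom}(Z,X)$ otherwise.

**Lemma 1.** *These distributions are well defined. For $Z'\subseteq Z$, restriction to $Z'$ carries $\eta_Z[\pi,c]$ to $\eta_{Z'}[\pi,c]$.*

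*Proof.* Suppose that $I\subseteq Z$ and $I\not\subseteq Z'$. Choose $\xi\in X$ with $\pi\xi\notin Z'$, and a functional $\psi$ on $Z$ with $\psi(Z')=0$ and $\psi(\pi\xi)=1$. The map $w_0=\psi(\cdot)\,\xi$ vanishes on $Z'$ and has $\operatorname{tr}(w_0\pi)=1$. By adding a multiple of $w_0$, every map on $Z'$ extends to a map on $Z$ with trace $c$. This proves the claim in this case, and the choice $Z'=0$ shows that the defining set is nonempty. In the other two cases, $I\subseteq Z'$ and $I\not\subseteq Z$, the defining set for $Z$ is the full preimage of that for $Z'$. □

A *pair* $(t,Z)$ is a block $t$ with a subspace $Z\subseteq W_t$. Write $s\sim_Zt$ if some walk from $s$ to $t$ has $Z\subseteq W_\alpha$ for all its blocks and links $\alpha$. A set $\mathcal F$ of pairs is *hereditary* if, together with $(t,Z)$, it contains $(t,Z')$ for all $Z'\subseteq Z$ and $(s,Z)$ for all $s\sim_Zt$.

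**Lemma 2.** *Suppose that the scheme has no summation tree. Let $\mathcal F$ be hereditary and contain $(j,\mathbb F\lambda_j)$ for every $j$. Then there are a space $X$ and distributions $\eta_{t,Z}$ on $\operatorname{Hom}(Z,X)$, for $(t,Z)\in\mathcal F$, such that:*

*(i) $\eta_{t,Z}$ restricts to $\eta_{t,Z'}$ whenever $Z'\subseteq Z$;*

*(ii) $\eta_{s,Z}=\eta_{t,Z}$ whenever $s\sim_Zt$;*

*(iii) no linear map $w:U\to X$ has $w|_Z\in\operatorname{supp}\eta_{t,Z}$ for all $(t,Z)\in\mathcal F$.*

*Proof.* Suppose first that $\mathcal F$ contains $(s,I)$ and $(s',I)$ with $s\not\sim_Is'$. Because of the empty links, $I\neq0$. Let $X=I$ and let $\pi$ be the inclusion. Set $\eta_{t,Z}=\eta_Z[\pi,c_t]$, where $c_t=1$ if $t\sim_Is$ and $c_t=0$ otherwise. Lemma 1 gives (i). For (ii), if $t\sim_Zt'$ and $I\subseteq Z$, then $c_t=c_{t'}$, while for $I\not\subseteq Z$ the value of $c_t$ is irrelevant. A map violating (iii) would have $\operatorname{tr}(w\pi)$ equal to both $1$ and $0$.

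From now on assume that
$$(s,Z),(t,Z)\in\mathcal F\ \Longrightarrow\ s\sim_Zt.\tag{3}$$
Let $\mathcal Z$ be the set of subspaces occurring in $\mathcal F$. A member of a collection of subspaces is an *ear* if its intersection with the sum of the other members lies in a single other member, called its *parent*. Starting from $\mathcal Z$, delete ears one at a time until there is none.

*At least two subspaces survive.* Suppose that only one survives. Joining each deleted subspace to its parent gives a tree with nodes labelled by $\mathcal Z$. For each $j$, attach a new leaf $j$, labelled $\mathbb F\lambda_j$, to the node $\mathbb F\lambda_j$. We claim that for every edge with end labels $Z,Z'$, the sums $\Sigma_1,\Sigma_2$ of the labels on its two sides satisfy
$$\Sigma_1\cap\Sigma_2\subseteq Z\cap Z'.$$

Build the tree in reverse order of deletion, adding the new leaves last. Each added label $E$ meets the sum of the earlier labels inside the label of its parent, which gives the claim for the new edge. For an earlier edge, say with that parent on side 1, let $u_1+z=u_2$ with $u_i\in\Sigma_i$ and $z\in E$. Then $z$ lies in the sum of the earlier labels, hence in the parent, hence in $\Sigma_1$. So $(\Sigma_1+E)\cap\Sigma_2=\Sigma_1\cap\Sigma_2$, and the claim follows by induction.

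Map each node $Z\in\mathcal Z$ to a block $\phi(Z)$ with $(\phi(Z),Z)\in\mathcal F$, and put $\phi(j)=j$. Repeatedly remove leaves other than $1,\dots,n$. If a remaining edge $aa'$ separates $S$ from its complement, then $G_S$ lies in the sums on both sides, hence in both end labels. By heredity and (3), $\phi(a)\sim_{G_S}\phi(a')$. By (2) we have a summation tree, a contradiction.

*The obstruction.* Let $Z_1,\dots,Z_k$ be the survivors, $k\ge2$, and put
$$X=\{(z_1,\dots,z_k)\in Z_1\times\dots\times Z_k:\ z_1+\dots+z_k=0\},\qquad\pi_a(z)=z_a.$$
The image of $\pi_a$ is $I_a=Z_a\cap\sum_{a'\ne a}Z_{a'}$. Since there is no ear, $I_a$ lies in no survivor other than $Z_a$. In particular $I_a\ne0$.

Let $U'=Z_1+\dots+Z_k$. For every $Z\in\mathcal Z$, the space $Z\cap U'$ lies in some survivor. Indeed, if $Z$ was deleted with parent $Z'$, then $Z\cap U'\subseteq Z'\cap U'$, and $Z'$ survives or is deleted later. Consequently each $Z\in\mathcal Z$ contains at most one of the spaces $I_a$.

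Let $c_1=1$ and $c_2=\dots=c_k=0$. Set $\eta_{t,Z}=\eta_Z[\pi_a,c_a]$ if $Z$ contains $I_a$, and let $\eta_{t,Z}$ be uniform if $Z$ contains no $I_a$. Lemma 1 gives (i), and (ii) is immediate. A map $w$ violating (iii) would satisfy
$$1=\sum_a c_a=\sum_a\operatorname{tr}(w\pi_a)=\operatorname{tr}\Big(w\sum_a\pi_a\Big)=0.\qquad\square$$

Lemma 2 does not yet give a counterexample, because the pair at which $w$ fails may belong to an auxiliary block, which level costs cannot see. The next lemma moves the failure to the level blocks.

A *family* over a space $X$ consists of a distribution $\nu_t$ on $\operatorname{Hom}(W_t,X)$ for each block, such that the two ends of each link $e$ have the same restriction $\nu_e$ to $W_e$. For a linear map $v:U\to X$, let
$$\mathcal F(v)=\{(t,Z):\text{some }w\in\operatorname{supp}\nu_t\text{ agrees with }v\text{ on }Z\}.$$
This set is hereditary. Call $v$ a *solution* of the family if $\mathcal F(v)$ contains $(j,\mathbb F\lambda_j)$ for every $j$.

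**Lemma 3.** *If the scheme has no summation tree, then some family has no solution.*

*Proof.* The zero space carries a family, and there are finitely many pairs. So it suffices to take a family $\nu$ over $X$ that has solutions and to construct a family in which every solution has fewer than $\max_v|\mathcal F(v)|$ pairs, the maximum being over the solutions of $\nu$.

For each of the finitely many solutions $v$, let $X_v$ and $\eta^v$ be given by Lemma 2 for $\mathcal F(v)$. Define $\nu_t^+$ over $X^+=X\oplus\bigoplus_vX_v$ as follows. Draw $w$ from $\nu_t$. Then, independently for each $v$:

1. let $Z\subseteq W_t$ be the subspace on which $w$ and $v$ agree, so that $(t,Z)\in\mathcal F(v)$;
2. draw a map $Z\to X_v$ from $\eta^v_{t,Z}$;
3. extend it uniformly at random to a linear map $w_v:W_t\to X_v$.

The outcome is $(w,(w_v)_v)$.

Consider a link $e=st$. Linear maps on $Z$ and on $W_e$ that agree on $Z\cap W_e$ have a common extension. Hence, by (i), the conditional distribution of $w_v|_{W_e}$ given $w$ is obtained by drawing from $\eta^v_{t,Z\cap W_e}$ and extending uniformly to $W_e$. The space $Z\cap W_e$ depends only on $w|_{W_e}$, and by (ii) the block $s$ gives the same distribution. So $\nu^+$ is a family.

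Let $v^+$ be a solution of $\nu^+$, and let $v$ be its component in $X$. Then $\mathcal F(v^+)\subseteq\mathcal F(v)$, so $v$ is a solution of $\nu$. Let $v'$ be the component of $v^+$ in $X_v$. By (iii), some $(t,Z)\in\mathcal F(v)$ has $v'|_Z\notin\operatorname{supp}\eta^v_{t,Z}$. If an outcome of $\nu_t^+$ has $w|_Z=v|_Z$, then $Z$ lies in the subspace of step 1, so $w_v|_Z\in\operatorname{supp}\eta^v_{t,Z}$ by (i). Thus no outcome agrees with $v^+$ on $Z$, and $\mathcal F(v^+)\subsetneq\mathcal F(v)$. □

**Theorem 1.** *Fix $A$, a linking scheme and an integer $r\ge0$.*

*(a) If the scheme has a summation tree, then $\mathcal P=\mathcal P^r=Y$ for all data and all choices of state sets.*

*(b) If it has none, there is an integer $R$ with the following property. Whenever $\mathcal J$ contains a point $x^0$ with $R\le x^0_j\le L-R$ for all $j$, there is $y\in\mathcal P^r$ such that no $x\in\mathcal J$ has $y_{j,x_j}>0$ for all $j$. In particular, some level costs in $\{0,1\}$ have minimum $0$ over $\mathcal P^r$ and minimum at least $1$ over $Y$.*

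*Proof.* (a) Let $(\mu_t)$ be feasible. Root $T$ at leaf 1, and for each other node $a$ let $S(a)$ be the set of leaves at or below $a$. The link equations along the walk between $a$ and its parent show that their blocks induce the same distribution of $\sigma_{S(a)}$.

Draw the state of the root from $\mu_1$. Moving down the tree, draw the state of $a$ from $\mu_{\phi(a)}$, conditioned on the value $s_a$ of $\sigma_{S(a)}$ given by the state of its parent. Each node then has its prescribed distribution, so the leaves give a random $x\in\{0,\dots,L\}^n$ with marginals $y$.

Every state is the image of an integer solution of the equations. Hence $s_j=A_jx_j$ at each leaf $j\ne1$, and $s_a$ is the sum of the values of the children at each internal node. Also $A_1x_1+s_a=b$ for the child $a$ of the root. So $Ax=b$ and $y\in Y$.

(b) Take a family $\nu$ without a solution, over $X=\mathbb F^N$. An element $g=(g^1,\dots,g^N)\in\Lambda^N$ defines the linear map
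$$\bar g:U\to X,\qquad \bar g(u)=(u(g^1),\dots,u(g^N)).$$
By duality, $g\mapsto\bar g$ is a homomorphism that takes $K_e^N$ onto the maps vanishing on $W_e$. For a block or link $\alpha$, put
$$h_\alpha(g)=|\operatorname{Hom}(W_\alpha,X)|\cdot\nu_\alpha(\bar g|_{W_\alpha}).$$

*A random lattice point.* For each link $e$, fix a set of representatives of the finite group $K_e^N/pK_e^N$. Let $k$ be uniform on this set and let $t$ be an end of $e$. For fixed $g'$, the restriction of $\bar g'+\bar k$ to $W_t$ is uniform over the extensions of $\bar g'|_{W_e}$. Therefore
$$\mathbb E\,h_t(g'+k)=h_e(g').\tag{4}$$
Draw $r+1$ such elements $k_{e,0},\dots,k_{e,r}$ for every link, all independently, and let $g$ be the sum of all of them. It takes finitely many values. An empty link has $K_e=\Lambda$ and $h_e=1$, so (4) gives $\mathbb E\,h_t(g)=1$ for every block.

Let $D$ bound the absolute values of all entries of $g$, choose an integer $M>D\max_i\sum_j|A_{ij}|$, and put
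$$x(g)=x^0+\sum_{i=1}^NM^{i-1}g^i .$$
Let $R$ bound the absolute values of the entries of $x(g)-x^0$. It does not depend on the data. Then $x(g)\in\mathcal J$, and
$$\gamma_t(x)=\mathbb E\big[h_t(g)\,\mathbf 1\{x(g)=x\}\big]$$
is a probability distribution on $\mathcal J$.

*Feasibility.* Fix a link $e=st$, a value $\beta$ and a polynomial $q$ of degree at most $r$. Expand $q(x(g))$ into monomials in the entries of the summands of $g$. Each monomial omits at least one of $k_{e,0},\dots,k_{e,r}$. Neither $B_ex(g)$ nor $h_e(g)$ depends on these $r+1$ summands. Averaging each monomial's term over an omitted summand, and using (4), gives
$$\mathbb E\big[q(x(g))\,\mathbf 1\{B_ex(g)=\beta\}\,h_t(g)\big]=\mathbb E\big[q(x(g))\,\mathbf 1\{B_ex(g)=\beta\}\,h_e(g)\big].$$
The same holds with $s$ in place of $t$. This is (1), so the distributions $\gamma_t$ define a point $y\in\mathcal P^r$.

*No solution in the supports.* Suppose that $x\in\mathcal J$ has $y_{j,x_j}>0$ for all $j$. For each $j$, choose a value $g_{[j]}$ of $g$ with $h_j(g_{[j]})>0$ and $x(g_{[j]})_j=x_j$. Define $\zeta^1,\dots,\zeta^N\in\mathbb Z^n$ by $\zeta^i_j=(g_{[j]})^i_j$. Then $x-x^0=\sum_iM^{i-1}\zeta^i$, and so
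$$\sum_iM^{i-1}A\zeta^i=0.$$
Every entry of $A\zeta^i$ is smaller than $M$ in absolute value. Reducing modulo $M$ shows successively that $A\zeta^1=\dots=A\zeta^N=0$. Thus $\zeta\in\Lambda^N$. Moreover $\bar\zeta(\lambda_j)=\bar g_{[j]}(\lambda_j)$, and $\bar g_{[j]}|_{W_j}\in\operatorname{supp}\nu_j$. So $\bar\zeta$ is a solution of $\nu$, a contradiction.

Finally, take $f_j(\ell)=0$ if $y_{j,\ell}>0$ and $f_j(\ell)=1$ otherwise. □

Data as in (b) always exist: take $L=2R$ and $x^0=(R,\dots,R)$. The theorem therefore makes several apparently different requirements coincide.

**Corollary 1.** *For a fixed scheme and any $r\ge0$, the following are equivalent.*

*(a) The scheme has a summation tree.*

*(b) $\mathcal P=Y$ for all data.*

*(c) $\mathcal P^r=Y$ for all data.*

*(d) There is a finite $\rho$ such that, for all data and all nonnegative level costs, the integer optimum is at most $\rho$ times the minimum over $\mathcal P^r$.*

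*Proof.* Theorem 1(a) and $Y\subseteq\mathcal P^r\subseteq\mathcal P$ give (a)⇒(b)⇒(c)⇒(d). Theorem 1(b) gives (d)⇒(a). □

The constant $R$ produced by the proof is very large, and no claim is made about a fixed small $L$. For $L=1$, for example, total unimodularity makes flow conservation integral on every network.

## 4. Sharpness: no tree is needed

The costs in Theorem 1(b) are far from convex. We now show that the picture changes for fixed charges with convex costs. The construction is a short step from the use of residue classes by Eisenbrand and Rothvoss [23] and Ligthart [24], and we include it for the contrast.

As in [1], a distribution $y_j$ is a *spread* of $y_j'$ if both have the same mass at level $0$ and
$$\sum_{\ell\ge1}h(\ell)y_{j,\ell}\ge\sum_{\ell\ge1}h(\ell)y'_{j,\ell}$$
for every convex $h$ on $\{1,\dots,L\}$.

Let $\Delta\ge1$ be a common multiple of the nonzero subdeterminants of $A$. The *type* of $x\in\mathcal J$ consists of $x\bmod\Delta$ and the set $\{j:x_j=0\}$. There are at most $(2\Delta)^n$ types. For a type $\theta$ that occurs, let $D_{\theta j}=\{0\}$ if $\theta$ has $x_j=0$. Otherwise let $D_{\theta j}$ be the set of levels in $\{1,\dots,L\}$ with the residue prescribed by $\theta$. Let $\mathcal Q$ be the set of vectors $y=\sum_\theta y^\theta$, where $y^\theta_j\ge0$ is supported on $D_{\theta j}$ and
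$$\sum_\theta\omega_\theta=1,\qquad\sum_\ell y^\theta_{j,\ell}=\omega_\theta,\qquad\sum_jA_j\sum_\ell\ell\,y^\theta_{j,\ell}=\omega_\theta b .$$
For fixed $A$, this system has size $O(L)$.

**Proposition 1.** *For all data, $Y\subseteq\mathcal Q$, and for every $y\in\mathcal Q$ there is $y'\in Y$ such that each $y_j$ is a spread of $y'_j$. Hence $\mathcal Q$ and $Y$ have the same minimum for all level costs that are convex on $\{1,\dots,L\}$ and arbitrary at $0$.*

*Proof.* Splitting a distribution on $\mathcal J$ by type shows $Y\subseteq\mathcal Q$. Spreads are preserved by mixtures, so we may assume that $\omega_\theta=1$ for one type $\theta$. Let $\bar x$ be the vector of means of $y$, so that $A\bar x=b$. Choose equal or consecutive elements $\alpha_j\le\bar x_j\le\beta_j$ of $D_{\theta j}$.

Let $x^0\in\mathcal J$ have type $\theta$. The polytope $\{x:Ax=b,\ \alpha\le x\le\beta\}$ has the form $x^0+\Delta Q'$, where $Q'$ is defined by $Ag=0$ and integer bounds. Its vertices are therefore integral, by Cramer's rule. So $\bar x$ is the mean of a distribution on its integer points. Let $y'\in Y$ be the vector of marginals of this distribution.

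If $D_{\theta j}=\{0\}$, then $y_j=y_j'$. Otherwise neither has mass at $0$. Given a convex $h$, let $\psi$ be the affine function that agrees with $h$ at $\alpha_j$ and $\beta_j$, or a supporting line there if $\alpha_j=\beta_j$. Then $h\le\psi$ on $[\alpha_j,\beta_j]$ and $h\ge\psi$ on $D_{\theta j}$. Hence $\mathbb E_{y'_j}h\le\psi(\bar x_j)\le\mathbb E_{y_j}h$. □

A point mass is a spread only of itself, so the integer points of $\mathcal Q$ are those of $Y$. Thus $\mathcal Q$ satisfies the convex-order condition of [1, Thm. 2(c)]. By that theorem, it gives a sharp formulation for cardinality-indexed resources that are locally exact at the occurring levels and satisfy the midpoint inequality stated there.

## 5. Consequences: count chains and flow conservation

### 5.1. Count chains that share level variables

Discard the zero rows of $A$. The count chain of a row describes the level vectors whose distributions on the support of that row can be coupled so that the row holds [1, Cor. 3]. Let $\mathcal P_{\rm ch}$ be the intersection of these sets over all rows. A chain knows only its own equation, whereas the blocks of Section 2 know all equations among their forms. An exact criterion for $\mathcal P_{\rm ch}$ therefore needs a further argument.

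We now work over $\mathbb Q$. Let $\lambda_j$ be the $j$th coordinate on $V=\ker A$. Let $W_\alpha$ and $G_S$ be the spans, as forms on $V$, of the entries of $B_\alpha$ and $\sigma_S$. No congruences will occur, so $\alpha$ determines $\sigma_S$ if and only if $G_S\subseteq W_\alpha$.

A *relation* is a vector $c$ in the row space of $A$, that is, one with $\sum_jc_j\lambda_j=0$. Its partial sum $\sum_{j\in S}c_j\lambda_j$ lies in $G_S$. We use three definitions.

- $A$ is *reduced* if every nonzero relation has at least three nonzero entries. This says that the equations make no variable constant or an affine function of another.
- A nonzero relation with support $C$ is *closed* if it is, up to scaling, the only relation supported in $C$, and no $\lambda_j$ with $j\notin C$ lies in $U_C=\operatorname{span}\{\lambda_j:j\in C\}$.
- Equations *form a forest* if their equation–unknown incidence graph has no cycle.

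Order the support of each row $a$ as $j_1,\dots,j_q$, and let $s_k=\sum_{l\le k}a_{j_l}x_{j_l}$. The *chain scheme* has, for each row, the blocks $(s_{k-1},x_{j_k})$ for $k=1,\dots,q$. Block $k$ is linked to the level block $j_k$ through $x_{j_k}$, and to block $k+1$ through $s_k$. Gluing along each chain shows that $\mathcal P^r\subseteq\mathcal P_{\rm ch}$ for this scheme. By Theorem 1,
$$\mathcal P_{\rm ch}=Y\text{ for all data}\ \Longrightarrow\ \text{the chain scheme has a summation tree for every choice of orders.}\tag{5}$$

**Lemma 4.** *Let homogeneous linear equations, each with at least three unknowns, form a forest. On their solution space, the unknowns of one equation satisfy no linear relation other than that equation, and no other unknown is a linear combination of them.*

*Proof.* Root the component of the given equation at that equation, and extend any of its solutions outward. Each further equation is entered through one unknown and has at least two more. So it can be satisfied with any one of its further unknowns prescribed freely. The other components can be rooted at any unknown and treated in the same way. Thus every solution of the given equation extends, with an arbitrary value for any one outside unknown. □

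**Lemma 5.** *Let $A$ be reduced, and let $c$ be a closed relation that is not a multiple of a row. Then for some choice of orders the chain scheme has no summation tree.*

*Proof.* Let $C$ be the support of $c$. Every row has a column outside $C$. Order each row by taking one such column first, then its columns in $C$, then the rest.

The block of a column outside $C$ contains its form $\lambda_j\notin U_C$. The block of a column in $C$ contains $s_{k-1}\in a_{j_1}\lambda_{j_1}+U_C$, which is also outside $U_C$. Chain blocks have dimension at most two and level blocks have dimension one. So $\dim(W_t\cap U_C)\le1$ for every block.

Suppose that there is a summation tree. Take three elements of $C$ and the node where the paths between them meet. Let $S_1,S_2$ be the leaf sets of the branches containing the first two. The block of this node contains both forms $\sum_{j\in S_i}c_j\lambda_j\in U_C$. These are independent, because a dependence would give a nonzero relation supported in a proper subset of $C$. This is a contradiction. □

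**Lemma 6.** *Let $A$ be reduced. If some chain scheme has a summation tree, then the row space is spanned by closed relations that form a forest.*

*Proof.* Contract every edge of the tree that joins two internal nodes with the same block. For an edge $f$ with side $S$, write $G_f=G_S$. Every edge is now a leaf edge or has a walk that uses a link, so $\dim G_f\le1$. At a node mapped to a chain block, each nonzero $G_f$ is the line of one of the at most three nonempty links of that block. At a node mapped to a level block, all nonzero $G_f$ coincide.

*An extended system.* For each edge with $G_f\neq0$, choose a generator $z_f$ of $G_f$, and regard it as an unknown. The partial sum across $f$ is a fixed nonzero vector times $z_f$. At each internal node, impose all linear relations that hold on $V$ among the incident $z_f$. At each leaf $j$, do the same for $x_j$ and the incident $z_f$, if there is one. These relations include the conservation of partial sums at each node. So they imply $Ax=0$ and determine every $z_f$ from $x$. The solution space is therefore $V$.

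At any node, the unknowns lie on at most three lines in a space of dimension at most two. Their relations are generated by proportionalities and at most one three-term equation. Identify the unknowns that are proportional at a node. The resulting classes are edge-disjoint subtrees, so the three-term equations form a forest on the classes. Since $A$ is reduced, no class contains two variables $x_j$. Call a class *auxiliary* if it contains none.

*An auxiliary class $z$ occurs in at most two equations.* Suppose that it occurs in some equation. By Lemma 4, $z$ is proportional to no $\lambda_j$. By the same lemma, distinct equations span distinct planes, so they belong to distinct chain blocks.

The blocks of the equations containing $z$ are joined by walks whose links carry the line of $z$. Such a link can only be a prefix link $s_k$. No block has two of them, since $s_k-s_{k-1}$ is a nonzero multiple of $\lambda_{j_k}$. So these walks reach at most two blocks.

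*Elimination.* Eliminate the auxiliary classes one at a time. If $z$ occurs in two equations, replace them by their combination that cancels $z$. If it occurs in at most one, delete it together with that equation. These steps preserve the forest, the bound of two equations per auxiliary class, and the projection onto $x$. We are left with relations that define $V$ and form a forest. They are closed by Lemma 4. □

**Theorem 2.** *For a reduced matrix $A$, the following are equivalent.*

*(a) $\mathcal P_{\rm ch}=Y$ for all data.*

*(b) Some rows of $A$ span the row space and form a forest.*

*(c) The closed rows of $A$, each taken once up to scaling, span the row space and form a forest.*

*Condition (c) can be tested in polynomial time. If the conditions hold, every closed relation is a multiple of a row. If they fail, the conclusion of Theorem 1(b) holds for $\mathcal P_{\rm ch}$.*

*Proof.* Under (b), the couplings of the forest rows glue to a joint distribution with marginals $y$ that satisfies those rows. It satisfies all rows, because they are combinations of the forest rows and $\mathcal J\ne\emptyset$. This gives (a).

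If the chain scheme has a summation tree for every choice of orders, Lemma 6 gives a spanning family of closed relations that form a forest. By Lemma 5, every closed relation is a multiple of a row, so (b) holds. With (5), this proves (a)⇒(b) and the statement on closed relations. It also shows that if (b) fails, then Theorem 1(b) applies to some chain scheme.

Under (b), the forest rows are closed by Lemma 4. The matrix consisting of these rows alone has the same kernel and satisfies (a). So every closed relation is a multiple of one of them, which gives (c). The implication (c)⇒(b) is trivial. Whether a row is closed is decided by rank computations. □

Adding valid equations to $A$ does not change its closed relations. So if $A$ is reduced and its closed relations, taken up to scaling, do not form a forest, then no finite family of count chains is exact for all data.

**Remark 1.** The assumption that $A$ is reduced cannot be dropped. Take the rows $2x_1-x_2-x_3$, $2x_2-x_1-x_3$ and $2x_3-x_1-x_2$, which violate (b). Let $y\in\mathcal P_{\rm ch}$, and suppose that $x_1$ has the largest variance. In the coupling of the first row, $\operatorname{Var}(x_2+x_3)=4\operatorname{Var}(x_1)$, which forces $x_2-x_3$ to be constant. Then $Ax$ is constant under this coupling, and it equals $b$ because the means satisfy every row. So $y\in Y$.

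### 5.2. Application: flow conservation

Let $A$ be the node–arc incidence matrix of a loopless directed graph, and let $G$ be the underlying multigraph. The level of an arc is its flow, and there is one count chain per node.

**Corollary 2.** *(a) If $G$ is 3-edge-connected, the node chains are exact for all data if and only if $G-v$ is a forest for some node $v$.*

*(b) If $G$ is 3-connected, no finite family of count chains, for cuts or for any other combinations of the node equations, is exact for all data.*

*Proof.* The support of a nonzero relation contains a cut, so $A$ is reduced in both cases.

(a) A set of rows spans the row space exactly when it omits at most one node. The rows other than that of $v$ form a forest exactly when $G-v$ does, where two parallel arcs count as a cycle. Apply Theorem 2.

(b) For every $v$, the graph $G-v$ is connected, so the row of $v$ is the only relation supported on the arcs at $v$. Also $G-v$ has no bridge, so every other arc is used by some circulation that avoids $v$. Hence every node row is closed. These rows do not form a forest, because $G$ has a cycle. □

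**Example 1.** On $K_4$ the failure already appears for $L=2$. Let $d_e=2$ on a perfect matching and $d_e=1$ on the other arcs, and let $b=Ad/2$. This vector is integral, and $\mathcal J\ne\emptyset$ by total unimodularity. Let $y_e$ be uniform on $\{0,d_e\}$. Each node can balance its heavy arc against its two light arcs in either direction, so $y\in\mathcal P_{\rm ch}$.

A solution $x$ in the supports would give a circulation $2x-d$ with absolute values $d$. At each of the two nodes where the flow on a heavy arc arrives, both light arcs must carry flow away. The light arc between these two nodes cannot do so at both ends. So no such $x$ exists.

**Example 2.** On a directed triangle with every arc doubled, the equations say that $x_1+x_2$, $x_3+x_4$ and $x_5+x_6$ differ by constants. The three node rows are closed, and any two share two variables. So no finite family of chains that share only level variables is exact for all data.

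Now take three blocks $(x_1,x_2)$, $(x_3,x_4)$ and $(x_5,x_6)$. Link each to its two level blocks, and link them to one another through their sums. This scheme has a summation tree and is exact. What the chains lack is a link on a partial sum.

## 6. Conclusion

For a fixed system of integer equations and a fixed scheme with linear states, exactness for all data and all level costs has a single source, a summation tree. Redundant rows, cyclic links, congruences and conditional moments of bounded degree can improve bounds, but they give exactness only if such a tree is present. For count chains on a reduced system, the tree must come from a forest of rows. For fixed charges with convex costs, no tree is required.

Three questions remain open. The first is how small $L$ can be in Theorem 1(b). The second is the criterion for inequalities whose slacks carry no costs, where the sublattice links of [1] are a second source of exactness. The third is the criterion for chains on matrices that are not reduced, where Remark 1 shows that the chains can derive equations they were never given.
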